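# Probability Spaces on Which Kusuoka's Representation Theorems Hold

Claude

*Autonomous unpublished manuscript*

Abstract: On an atomless probability space, every real-valued law invariant coherent risk measure on $\mathcal L^p$ is an infimum of spectral risk measures, and is itself spectral if it is comonotone additive. Both statements remain true on finite spaces with equally likely outcomes, and Noyan and Rudolf asked whether there are other such spaces. We answer this question completely. The first statement holds on no other space. The second holds on an infinite space if and only if each atom is strictly lighter than the lighter atoms and the atomless part taken together. We also determine the finite spaces on which it holds. Finally, we consider finite-horizon payoffs on a finitely branching scenario tree with independent, identically distributed stages. There each statement holds if and only if the vector of branching probabilities is the only zero, in the simplex, of an integer polynomial that equals 1 at every vertex.

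*Keywords*: Kusuoka representation; spectral risk measures; law invariance; atoms; submodularity; scenario trees

---

**1. Introduction** Among the coherent risk measures of Artzner et al. (1999), those that depend only on the distribution of a random outcome are described by two theorems of Kusuoka (2001). The first expresses every law invariant coherent risk measure as an infimum of *spectral* risk measures, that is, of mixtures of conditional value-at-risk (CVaR). The second says that a single mixture suffices under comonotone additivity. Later work removed the continuity and standardness assumptions (Jouini et al., 2006; Svindland, 2010) and treated $\mathcal L^p$ spaces (Pflug and Römisch, 2007; Shapiro, 2013). All of these versions assume that the probability space is atomless, which excludes scenario models, counting distributions, and models with an indivisible default state.

Both theorems are known to hold on finite spaces with equal probabilities (Bertsimas and Brown, 2009; Pichler and Shapiro, 2012; Noyan and Rudolf, 2015). This is also the setting of the discrete representations in Aichele et al. (2025) and Kania (2026). In the other direction, Pflug and Römisch (2007) give a counterexample on two points. Pichler and Shapiro (2012) extend it to spaces where the distribution of every random variable determines its values on the atoms of some fixed size, up to order. Leitner (2005) and Noyan and Rudolf (2015) characterize the individual risk measures that have a representation, through stochastic dominance and coherent extensions, respectively. These results do not decide which *spaces* satisfy the two theorems, and Noyan and Rudolf conclude by asking whether there are any besides the atomless and the equiprobable ones. The difficult cases are spaces with many events of equal probability, where law invariance is a strong constraint and the known counterexamples fail to satisfy it.

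We settle this question for both theorems, and the two answers differ. The first theorem fails on every other probability space, however small its atoms are (Theorem 3.1). The second holds on a large class of spaces with atoms (Theorem 4.1). If the atoms have probabilities $\pi_1\ge\pi_2\ge\cdots$ and the space does not consist of finitely many atoms, then it holds if and only if
$$\pi_k<1-(\pi_1+\dots+\pi_k)\quad\text{for every }k.$$
For example, it holds on the integers with a geometric distribution exactly when the ratio exceeds $1/2$. A finite space must meet a divisibility condition as well, and the smallest new example has probabilities $(\frac25,\frac15,\frac15,\frac15)$. The results concern real-valued risk measures on $\mathcal L^p$ for any $p\in[1,\infty]$, and do not assume the Fatou property.

The first theorem can be recovered for unequal probabilities in multistage models. We consider risk measures defined on all finite-horizon payoffs of a scenario tree whose stages are independent copies of a finite space, and find the branching probabilities for which the two theorems hold (Theorem 5.1). The criterion is arithmetic. For instance, $(0.2,0.3,0.5)$ satisfies it, while $(0.2,0.4,0.4)$ does not.

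Our proofs are related to two topics outside risk theory. The non-strict form of the inequality above goes back to Kakeya (1914), and defines the interval-filling sequences of Daróczy et al. (1986). Daróczy et al. (1990) prove that a function which is completely additive with respect to such a sequence is linear. We need a counterpart in which additivity is replaced by submodularity, and here strictness becomes essential. For scenario trees we use polynomial methods that were developed to study Bernoulli measures on the Cantor set (Dougherty et al., 2007; Yingst, 2008; Akin et al., 2008).

Section 2 fixes the terminology. Section 3 treats coherent risk measures, Section 4 the comonotone additive ones, and Section 5 scenario trees. We close with some open questions in Section 6.

**2. Notation and basic concepts** Let $(\Omega,\mathcal A,\Pi)$ be a probability space and let $p\in[1,\infty]$. We identify events, and random variables, that agree almost surely. We list the atoms as $C_1,C_2,\dots$ so that their probabilities $\pi_k=\Pi(C_k)$ are non-increasing; the list may be empty, finite or infinite. Let
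$$T_k=\Omega\setminus(C_1\cup\dots\cup C_k),\qquad r_k=\Pi(T_k),\qquad r_0=1 .$$
The complement of the union of all atoms is the *atomless part*. It can be partitioned into countably many events with any prescribed probabilities of the right sum. We call the space *finite* if it consists of finitely many atoms, and *infinite* otherwise. A finite space is *uniform* if its atoms are equally likely.

As in Noyan and Rudolf (2015), larger values are preferred, both for random variables and for risk measures. A mapping $\rho:\mathcal L^p\to\mathbb R$ is a *coherent risk measure* if it has the following properties.

- $V_1\le V_2$ implies $\rho(V_1)\le\rho(V_2)$.
- $\rho(V_1+V_2)\ge\rho(V_1)+\rho(V_2)$.
- $\rho(\lambda V+c)=\lambda\rho(V)+c$ for all $\lambda\ge0$ and $c\in\mathbb R$.

Such a mapping is 1-Lipschitz in the supremum norm, and continuous in the norm of $\mathcal L^p$ (Ruszczyński and Shapiro, 2006). It is *law invariant* if $\rho(V)$ depends only on the distribution of $V$. It is *comonotone additive* if $\rho(V_1+V_2)=\rho(V_1)+\rho(V_2)$ whenever $(V_1(\omega)-V_1(\omega'))(V_2(\omega)-V_2(\omega'))\ge0$ for almost all pairs $(\omega,\omega')$.

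Let $F_V^{-1}$ be the quantile function of $V$. We set $\mathrm{CVaR}_\alpha(V)=\frac1\alpha\int_0^\alpha F_V^{-1}(u)\,\mathrm du$ for $\alpha\in(0,1]$, and $\mathrm{CVaR}_0(V)=\operatorname{ess\,inf}V$. A *Kusuoka representation* of $\rho$ is an identity
$$\rho(V)=\inf_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha)\quad\text{for all }V,\tag{1}$$
where $\mathcal M$ is a family of probability measures on $[0,1]$. If $\mathcal M$ can be taken to be a singleton, then $\rho$ is *spectral*. We use two standard facts (see, e.g., Föllmer and Schied, 2004, Chapter 4).

- If $\psi$ is a bounded non-increasing probability density on $[0,1]$, then $V\mapsto\int_0^1\psi F_V^{-1}$ is a spectral, coherent and comonotone additive risk measure on $\mathcal L^1$.
- Conditioning does not decrease CVaR. Hence every $\rho$ of the form (1) satisfies, for each $\sigma$-algebra $\mathcal G\subset\mathcal A$,
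$$\rho(V)\le\rho\big(\mathbb E(V\mid\mathcal G)\big),\quad\text{and in particular}\quad\rho(V)\le\mathbb E(V).\tag{2}$$

We study the following properties of the space. Neither will turn out to depend on $p$.

- **(K)** Every law invariant coherent risk measure on $\mathcal L^p$ has a Kusuoka representation.
- **(S)** Every law invariant, coherent and comonotone additive risk measure on $\mathcal L^p$ is spectral.

Property (S) can be expressed through functions on the set $\mathcal K=\{\Pi(A):A\in\mathcal A\}$. We call $g:\mathcal K\to\mathbb R$ *submodular* if
$$g(\Pi(A\cup B))+g(\Pi(A\cap B))\le g(\Pi(A))+g(\Pi(B))\quad\text{for all }A,B\in\mathcal A.\tag{3}$$
We call it *concave* if, for all $t_1<t_2<t_3$ in $\mathcal K$, the point $(t_2,g(t_2))$ lies on or above the chord of $g$ over $[t_1,t_3]$. Concave functions are submodular, and (S) amounts to the converse.

**Lemma 2.1** *(i) If every non-decreasing submodular function on $\mathcal K$ is concave, then (S) holds for every $p$.*

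*(ii) If some non-decreasing, Lipschitz continuous, submodular function on $\mathcal K$ is not concave, then (S) fails for every $p$.*

Proof. We have $-\mathrm{CVaR}_\alpha(-\mathbf 1_A)=g_\alpha(\Pi(A))$, where $g_\alpha(t)=\min\{t/\alpha,1\}$ for $\alpha>0$ and $g_0=\mathbf 1_{(0,1]}$. The mixtures $\int g_\alpha\,\mu(\mathrm d\alpha)$ are exactly the non-decreasing concave functions on $[0,1]$ with values 0 and 1 at the endpoints (Föllmer and Schied, 2004, Section 4.6).

(i) Let $\rho$ be law invariant, coherent and comonotone additive. Then $g(\Pi(A))=-\rho(-\mathbf 1_A)$ defines a non-decreasing function on $\mathcal K$ with $g(0)=0$ and $g(1)=1$. It is submodular, because $\mathbf 1_A+\mathbf 1_B$ is the sum of the comonotone variables $\mathbf 1_{A\cup B}$ and $\mathbf 1_{A\cap B}$. By assumption $g$ is concave. Its least concave majorant on $[0,1]$ therefore agrees with it on $\mathcal K$, and is non-decreasing since it is maximal at 1. Write this majorant as $\int g_\alpha\,\mu(\mathrm d\alpha)$.

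The identity $\rho(V)=\int\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha)$ now holds for $V=-\mathbf 1_A$. It extends to simple variables by comonotone additivity, and to bounded ones by uniform approximation. For $p<\infty$ it extends to variables bounded below through the truncations $\min\{V,n\}$, and then to $\mathcal L^p$ through $\max\{V,-n\}$. In both steps we use the continuity of $\rho$ on the left and monotone convergence on the right.

(ii) Normalize the given function so that $g(0)=0$ and $g(1)=1$, extend it to a non-decreasing Lipschitz function on $[0,1]$, and let $\rho(V)=\int_0^1g'F_V^{-1}$. This mapping is Lipschitz on $\mathcal L^1$, law invariant and comonotone additive, and it satisfies the first and third axioms of coherence. For bounded $V$, the value $-\rho(-V)$ is the Choquet integral of $V$ with respect to $g\circ\Pi$. The Choquet integral for a monotone submodular set function is subadditive (Denneberg, 1994, Chapter 6). Thus $\rho$ is superadditive on $\mathcal L^\infty$, and by continuity on $\mathcal L^1$. It is not spectral, because $-\rho(-\mathbf 1_A)=g(\Pi(A))$ and $g$ is not concave on $\mathcal K$. □

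**3. Coherent risk measures** Pichler and Shapiro (2012) obtain counterexamples to (K) by giving special treatment to the atoms of one size. In general this destroys law invariance, since the distribution of a random variable need not reveal its values on these atoms. We repair the defect by taking the minimum with a second risk measure, which overrides the first whenever those values might be ambiguous.

**Theorem 3.1** *Let $p\in[1,\infty]$. A probability space has property (K) if and only if it is atomless or uniform.*

Proof. Sufficiency is known. The atomless case is the theorem of Kusuoka (2001), in the form given by Jouini et al. (2006), Svindland (2010) and Shapiro (2013). The uniform case is Theorem 3.3 of Noyan and Rudolf (2015).

Suppose that the space is neither atomless nor uniform. Let $a=\pi_1$, let $m$ be the number of atoms of probability $a$, and let $H$ be their union. Then $h=\Pi(H)=ma<1$. For $V\in\mathcal L^1$ define
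$$N(V)=\sum_{y\in\mathbb R}\left\lfloor\frac{\Pi(V=y)}{a}\right\rfloor .$$
The number of atoms in $H$ on which $V=y$ is at most $\lfloor\Pi(V=y)/a\rfloor$. Hence $N(V)\ge m$, and if $N(V)=m$, then all of these bounds are attained. In that case the distribution of $V$ determines its conditional distribution on $H$, and therefore also on $H^c$.

We compare two risk measures with the spectral risk measure
$$\sigma(V)=\int_0^12(1-u)F_V^{-1}(u)\,\mathrm du=\iint\min\{V(\omega),V(\omega')\}\,\Pi(\mathrm d\omega)\Pi(\mathrm d\omega').$$
For the first, replace the minimum in the double integral by $V(\omega)$ if $\omega\in H$, and by $V(\omega')$ if $\omega\notin H$ and $\omega'\in H$. This gives the coherent risk measure
$$\rho_1(V)=(2-h)\,\mathbb E(V\mathbf 1_H)+\iint_{H^c\times H^c}\min\{V(\omega),V(\omega')\}\,\Pi(\mathrm d\omega)\Pi(\mathrm d\omega').\tag{4}$$
It satisfies $\rho_1\ge\sigma$, and depends only on the conditional distributions of $V$ on $H$ and $H^c$.

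For the second, consider a family $\mathcal I$ of $m+1$ disjoint open intervals $I_0,\dots,I_m\subset(0,1)$ of length $a$, with midpoints $c_0,\dots,c_m$. Let $\psi_{\mathcal I}$ be obtained from the function $2(1-u)$ by replacing it on each $I_j$ with its mean value $2(1-c_j)$. This is again a non-increasing probability density, and
$$\int_0^1\psi_{\mathcal I}F_V^{-1}-\sigma(V)=\sum_{j=0}^m\int_{I_j}2(u-c_j)\big(F_V^{-1}(u)-F_V^{-1}(c_j)\big)\,\mathrm du.\tag{5}$$
The right-hand side is non-negative, and vanishes exactly when $F_V^{-1}$ is constant on each $I_j$. Let
$$\rho_2(V)=\min_{\mathcal I}\int_0^1\psi_{\mathcal I}F_V^{-1},$$
with $\rho_2\equiv+\infty$ if there is no such family. Otherwise the minimum is attained, because the integral is continuous in the midpoints and these range over a compact set. The level set $\{F_V^{-1}=y\}$ is an interval of length $\Pi(V=y)$. Thus (5) yields
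$$\rho_2(V)=\sigma(V)\ \text{ if }N(V)>m,\qquad\rho_2(V)>\sigma(V)\ \text{ if }N(V)=m.\tag{6}$$

Now let $\rho=\min\{\rho_1,\rho_2\}$. This is a real-valued infimum of coherent risk measures on $\mathcal L^1$, so it is coherent. It is also law invariant. Indeed, $N(V)$ and $\rho_2(V)$ depend only on the distribution of $V$. If $N(V)>m$, then $\rho(V)=\sigma(V)$. If $N(V)=m$, then the distribution also determines $\rho_1(V)$.

It remains to show that $\rho$ violates (2). All atoms outside $H$ are lighter than $a$. We can therefore partition $H^c$ into finitely many events $B_0,\dots,B_l$ with probabilities in $(0,a)$, by merging all but finitely many atoms and cutting up the atomless part. Let $b=\Pi(B_0)$ and
$$V_t=\sum_{j=0}^lj\,\mathbf 1_{B_j}+t\,(b\mathbf 1_H-h\mathbf 1_{B_0}),\qquad t\ge0 .$$
Then $\mathbb E(V_t\mid V_0)=V_0$ and $N(V_0)=\lfloor(ma+b)/a\rfloor=m$. Since $V_0$ takes its least value on $H$, we have $\rho_1(V_0)=\sigma(V_0)$. By (6), it follows that $\rho(V_0)=\rho_1(V_0)<\rho_2(V_0)$. For $t>0$, formula (4) gives
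$$\rho_1(V_t)-\rho_1(V_0)=thb(2-h)-th\big[(1-h)^2-(1-h-b)^2\big]=thb(h+b)>0 .$$
By continuity we also have $\rho_2(V_t)>\rho(V_0)$ for small $t$. Hence $\rho(V_t)>\rho(\mathbb E(V_t\mid V_0))$ for small $t>0$, and $\rho$ has no Kusuoka representation on any $\mathcal L^p$. □

**Remark 3.1** *The risk measure constructed above is 2-Lipschitz in the $\mathcal L^1$-norm. Adding the Fatou property, or even $\mathcal L^1$-continuity, to the hypotheses in (K) therefore does not enlarge the class of spaces.*

**4. Comonotone additive risk measures** We now turn to property (S). We first describe an obstruction caused by heavy atoms, then prove an inequality for spaces with countably many atoms, and finally combine the two.

**4.1 An obstruction** The next result applies to every atom of an infinite space, and to all but the last two atoms of a finite space.

**Proposition 4.1** *Suppose that $T_k$ has positive probability and is not an atom, for some $k\ge1$. If $\pi_k\ge r_k$, then (S) fails for every $p$.*

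Proof. Choose $\delta\in\mathcal K$ with $0<\delta<r_k$, and let
$$f(t)=\min\{\max\{t,0\},\delta\},\qquad g(t)=f(t)+f(t-\pi_k).$$
The function $g$ is non-decreasing and Lipschitz. It is not concave on $\mathcal K$, since $\delta<\pi_k<1$ and $g(\delta)=g(\pi_k)=\delta<2\delta=g(1)$. By Lemma 2.1 it suffices to verify (3).

Call an event *heavy* if it contains one of $C_1,\dots,C_k$, and *light* if it is contained in $T_k$. Every event is of exactly one type. Writing $v=g\circ\Pi$, we have $v(A)=f(\Pi(A))$ for light $A$. For heavy $A$ we have $v(A)=\delta+f(\Pi(A)-\pi_k)$ and $\Pi(A)-\pi_k\ge\Pi(A\cap T_k)$.

If $A\cup B$ is light or $A\cap B$ is heavy, then all four events in (3) are of the same type, and (3) follows from the concavity of $f$ on $[0,\infty)$. In the remaining cases $A\cap B$ is light and, by symmetry, we may assume that $B$ is heavy. Let $s=\Pi(A\cap B)$ and $s'=\Pi(B)-\pi_k\ge s$. If $A$ is light, then with $z=\Pi(A\setminus B)$ we have
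$$v(A\cup B)-v(B)=f(s'+z)-f(s')\le f(s+z)-f(s)=v(A)-v(A\cap B).$$
If $A$ is heavy, then $v(A)+v(B)\ge2\delta+f(s)\ge v(A\cup B)+v(A\cap B)$. □

**4.2 Interval-filling spaces** In this subsection $\Omega=\{1,2,\dots\}$, every point $k$ has probability $\pi_k>0$, and
$$\pi_k\le r_k\quad\text{for all }k.\tag{7}$$
An *expansion* of a number $t$ is a set $B\subset\Omega$ with $\Pi(B)=t$. For $S\subset\{1,\dots,n\}$ we call $I_n(S)=[\Pi(S),\Pi(S)+r_n]$ a *basic interval* of level $n$. Its *children* are $I_{n+1}(S)$ and $I_{n+1}(S\cup\{n+1\})$. The following lemma is a form of the classical observation of Kakeya (1914).

**Lemma 4.1** *(i) Every $t\in I_n(S)$ has an expansion $B$ with $B\cap\{1,\dots,n\}=S$. In particular, $\mathcal K=[0,1]$, and the basic intervals of each level cover $[0,1]$.*

*(ii) Every $t\in(0,1]$ has an infinite expansion, and every $t\in[0,1)$ has an expansion with infinite complement.*

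*(iii) If all inequalities in (7) are strict, then every $t\in(0,1)$ is an interior point of a basic interval of each level.*

Proof. By (7), a basic interval is the union of its children. Since $r_n\to0$, a nested sequence of children containing $t$ determines an expansion of $t$, which proves (i). The children still cover their parent if we delete the left endpoints of all three intervals, or the right endpoints of all three. Repeating the construction with these half-open intervals gives (ii). Under strict inequalities the interiors of the children cover the interior of the parent, which gives (iii). □

The next proposition is the main step. A number may have only one expansion, so we cannot argue by rearranging a given event, as one does on atomless spaces. Instead we estimate in two ways the measure of the set on which a function reaches a new minimum.

**Proposition 4.2** *Assume (7), and let $g:[0,1]\to\mathbb R$ be non-decreasing and submodular. Then $g$ is left-continuous on $(0,1]$, and on every basic interval it lies on or above its chord.*

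Proof. Let $t\in(0,1]$, let $B$ be an infinite expansion of $t$, and let $\gamma=g(t)-g(t-)$. For $i\in B$ and $D\subset B\setminus\{i\}$, inequality (3) for the sets $D\cup\{i\}$ and $B\setminus\{i\}$ gives
$$g(\Pi(D)+\pi_i)-g(\Pi(D))\ge g(t)-g(t-\pi_i)\ge\gamma .$$
Adding $n$ elements of $B$ one at a time, we get $g(1)-g(0)\ge n\gamma$ for every $n$, so $\gamma=0$. Thus $g$ is left-continuous and, being non-decreasing, lower semicontinuous.

It suffices to prove the chord inequality on $[0,1]$. Indeed, the function $t\mapsto g(\Pi(S)+r_nt)$ is non-decreasing and submodular for the space $\{n+1,n+2,\dots\}$ with probabilities $\pi_k/r_n$, and this space again satisfies (7).

Let $\lambda=g(1)-g(0)$ and $\varphi(t)=g(t)-g(0)-\lambda t$. Then $\varphi$ is submodular and lower semicontinuous, and $\varphi(0)=\varphi(1)=0$. It attains its minimum at some point $x$. Suppose that $\varphi(x)<0$, and consider the set
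$$E=\{t\in(0,1]:\varphi(t)<\varphi(s)\text{ for all }s\in[0,t)\}.$$

We first show that $E$ is not a Lebesgue null set. For $y\in[\varphi(x),0)$, lower semicontinuity provides a least $t$ with $\varphi(t)\le y$. This point belongs to $E$, and $\varphi(t)=y$ by left-continuity. Hence $\varphi(E)$ contains the interval $[\varphi(x),0)$. For $s<t$ in $E$, the monotonicity of $g$ gives
$$0<\varphi(s)-\varphi(t)\le\lambda(t-s).$$
So $\varphi$ is Lipschitz on $E$. Since Lipschitz functions map null sets to null sets, $E$ is not null.

Next we use submodularity to show that $E$ is null. Since $x<1$, it has an expansion $A$ with infinite complement. Let $B$ be any expansion of a point $t\in E$. By (3) and the minimality of $\varphi(x)$,
$$\varphi(\Pi(A\cap B))\le\varphi(t)+\varphi(x)-\varphi(\Pi(A\cup B))\le\varphi(t).$$
The definition of $E$ forces $\Pi(A\cap B)=t$, and therefore $B\subset A$. By Lemma 4.1(i), $E$ is then contained in the Borel set
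$$Z=[0,1]\setminus\bigcup_{k\notin A}\ \bigcup_{S\subset\{1,\dots,k-1\}}I_k(S\cup\{k\}).$$
Take any $t\in[0,1]$ and $k\notin A$. The point $t$ lies in some basic interval $I_{k-1}(S)$. The child $I_k(S\cup\{k\})$ is disjoint from $Z$, and its length is $r_k\ge r_{k-1}/2$ by (7). As $k$ can be arbitrarily large, $t$ lies in arbitrarily short intervals of which $Z$ occupies at most half. So $Z$ has no density point, and it is null by the Lebesgue density theorem. This contradiction shows that $\varphi\ge0$. □

**4.3 The classification** A space with a single outcome trivially has property (S). The following theorem covers all other spaces.

**Theorem 4.1** *Let $p\in[1,\infty]$.*

*(i) An infinite probability space has property (S) if and only if $\pi_k<r_k$ for every atom $C_k$.*

*(ii) A finite probability space with $n\ge2$ atoms has property (S) if and only if $\pi_{n-1}=\pi_n$, every $\pi_k$ is an integer multiple of $\pi_n$, and $\pi_k<r_k$ for all $k\le n-2$.*

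Proof. (i) Necessity is Proposition 4.1. For sufficiency, let $g$ be non-decreasing and submodular. By Lemma 2.1 we must show that $g$ is concave.

We first remove the atomless part. If its probability $c$ is positive, partition it into events of probabilities $c_j=\frac c3(\frac23)^{j-1}$, $j\ge1$. Pass to the $\sigma$-algebra generated by these events and the original atoms. We claim that, for each atom of the new space, the strictly lighter atoms have total probability greater than its own probability $t$.

- If $t>c/3$, the atom is an original one. The total is $r_k>t$, where $k$ is the last index with $\pi_k=t$.
- If $t\le c/3$, let $j$ be the last index with $c_j\ge t$. The total is at least $\sum_{i>j}c_i=2c_j>t$.

Whether or not $c$ is positive, we thus obtain a space as in Section 4.2, with strict inequalities in (7). Its events already have all probabilities in $[0,1]$, and $g$ is submodular for it. So Lemma 4.1 and Proposition 4.2 apply.

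Suppose that $g$ falls below its chord over some interval $[t_1,t_3]$, and let $\varphi$ be $g$ minus this chord. By lower semicontinuity, $\varphi$ has a smallest minimizer $x$ in $[t_1,t_3]$, and $t_1<x<t_3$. Lemma 4.1(iii) provides a basic interval $[a,b]\subset[t_1,t_3]$ with $a<x<b$. We have $\varphi(a)>\varphi(x)$ and $\varphi(b)\ge\varphi(x)$. Hence at $x$ the function $\varphi$, and with it $g$, lies strictly below its chord over $[a,b]$. This contradicts Proposition 4.2.

(ii) Suppose that the three conditions hold. Let $N=1/\pi_n$ and $w_k=N\pi_k$. These are integers, and
$$w_k\le1+\sum_{k<j\le n-2}w_j\quad\text{for }k\le n-2 .$$
By backward induction on $k$, the subset sums of $w_k,\dots,w_{n-2}$ are all the integers from 0 to their total. Hence for each $s\in\{0,\dots,N-2\}$ there is an event $D$ of probability $s/N$ disjoint from $C_{n-1}\cup C_n$. It follows that $\mathcal K=\{0,\frac1N,\dots,1\}$. Inequality (3) for $D\cup C_{n-1}$ and $D\cup C_n$ reads
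$$g\big(\tfrac sN\big)+g\big(\tfrac{s+2}N\big)\le2g\big(\tfrac{s+1}N\big).$$
So every submodular $g$ is concave, and (S) holds.

Conversely, assume (S), and write $\mathcal K=\{t_0<t_1<\dots<t_N\}$. We claim that for each $0<j<N$ there are events $A$ and $B$ with
$$\Pi(A\cap B)=t_{j-1},\qquad\Pi(A)=\Pi(B)=t_j,\qquad\Pi(A\cup B)=t_{j+1}.\tag{8}$$
Consider the strictly increasing concave function $f(t)=t+\sum_{i\ne j}\min\{t,t_i\}$. For nested events, (3) holds with equality for every function. If $A$ and $B$ are not nested, then $\Pi(A)$ and $\Pi(B)$ lie in the open interval between $\Pi(A\cap B)$ and $\Pi(A\cup B)$. In that case $f$ satisfies (3) strictly as soon as this interval contains some $t_i$ with $i\ne j$, that is, unless (8) holds.

If no pair satisfies (8), then $f-\epsilon\mathbf 1_{\{t_j\}}$ is therefore increasing and submodular on the finite set $\mathcal K$ for small $\epsilon>0$. It is not concave, because $f$ is affine on $[t_{j-1},t_{j+1}]$. This contradicts Lemma 2.1(ii) and proves the claim.

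From (8) we obtain $t_{j-1}+t_{j+1}=2t_j$ for all $j$, so $t_j=j/N$. For $j=1$, (8) gives two disjoint events of the least positive probability $1/N$, and these must be atoms. Thus $\pi_{n-1}=\pi_n=1/N$, and every $\pi_k$ is a multiple of $1/N$. The last condition follows from Proposition 4.1. □

**Example 4.1** Theorem 4.1 gives the following.

- A space with exactly one atom and a non-trivial atomless part has property (S) if and only if the atom has probability less than $1/2$.
- The geometric space $\pi_k=(1-\theta)\theta^{k-1}$ has property (S) if and only if $\theta>1/2$. For $\theta=1/2$, the proof of Proposition 4.1 shows that $2\int_0^{1/4}F_V^{-1}+2\int_{1/2}^{3/4}F_V^{-1}$ is coherent but not spectral.
- The non-negative integers with a Poisson distribution never have property (S), because $r_k/\pi_k\to0$.
- For $n\ge4$, the space with $n$ probabilities proportional to $2^{n-3},2^{n-4},\dots,2^0,1,1$ has property (S).

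By Theorem 3.1, none of these spaces has property (K).

**5. Scenario trees** Noyan and Rudolf (2015, Corollary 5.1) show that a risk measure on a finite space has a Kusuoka representation if it extends coherently to all finite distributions. In a multistage model the extension at hand is a more limited one, to independent repetitions of the same space. We now determine when this is enough.

Let $\Omega=\{1,\dots,d\}$, $d\ge2$, with positive probabilities $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$, and let $\Pi$ be the product measure on $\Omega^{\mathbb N}$. Let $\mathcal V_\infty$ be the space of random variables that depend on finitely many coordinates. In this section all events in $\Omega^{\mathbb N}$ are of this kind too. The definitions of Section 2 apply verbatim to mappings $\rho:\mathcal V_\infty\to\mathbb R$.

We write $\Delta\subset\mathbb R^d$ for the simplex of probability vectors and $\mathbf e_1,\dots,\mathbf e_d$ for its vertices. An event $A$ determined by the first $n$ coordinates is a set of words $w\in\Omega^n$. Under branching probabilities $\mathbf x\in\Delta$, its probability is the polynomial $f_A(\mathbf x)=\sum_{w\in A}x_{w_1}\cdots x_{w_n}$. In particular, $\Pi(A)$ belongs to the ring $R=\mathbb Z[\pi_1,\dots,\pi_d]$. This ring is dense in $\mathbb R$, since it contains the powers of $\pi_1$.

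**Definition 5.1** *The vector $\boldsymbol\pi$ is* rigid *if there is a polynomial $\Phi\in\mathbb Z[x_1,\dots,x_d]$ whose only zero in $\Delta$ is $\boldsymbol\pi$, and which satisfies $\Phi(\mathbf e_i)=1$ for all $i$.*

The next lemma adapts the approach of Dougherty et al. (2007), Yingst (2008) and Akin et al. (2008), where closely related statements appear for Bernoulli measures. Like the coin simulations of Mossel and Peres (2005), it relies on Pólya's theorem: if a homogeneous polynomial is positive on $\Delta$, then its product with a sufficiently high power of $x_1+\dots+x_d$ has non-negative coefficients (Hardy et al., 1952, Theorem 56).

**Lemma 5.1** *Let $\boldsymbol\pi$ be rigid, and let $a_1,\dots,a_L\in R$ be positive numbers with sum 1. Then, for some $n$, the space $\Omega^n$ has a partition into events with probabilities $a_1,\dots,a_L$.*

Proof. Replacing $\Phi$ by its square, we may assume that $\Phi\ge0$. Multiplying monomials by powers of $x_1+\dots+x_d$ makes a polynomial homogeneous of any large degree without changing it on $\Delta$. Let $\mathcal P$ be the set of integer polynomials that agree on $\Delta$ with a homogeneous polynomial with non-negative integer coefficients. This set is closed under sums and products. By Pólya's theorem it contains every integer polynomial that is positive on $\Delta$.

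It suffices to find $f_1,\dots,f_L\in\mathcal P$ with sum 1 and $f_l(\boldsymbol\pi)=a_l$. Their homogeneous forms of a large common degree $n$ add up to $(x_1+\dots+x_d)^n$. We can then distribute the words that give each monomial among $L$ events according to its coefficients in these forms.

We first construct $\Lambda\in\mathcal P$ that vanishes at the vertices and satisfies $\Lambda(\boldsymbol\pi)=1$. Since $1-\Phi$ vanishes at the vertices, its homogeneous form contains no pure power. So on $\Delta$ we have $1-\Phi=\sum_{i<j}x_ix_jh_{ij}$ for some integer polynomials $h_{ij}$. Let $s=\sum_{i<j}\pi_i\pi_j$. If $c\in R$ is close enough to $1/s$, then the numbers
$$\theta_{ij}=c+(1-cs)\,h_{ij}(\boldsymbol\pi)\in R$$
are positive, and they satisfy $\sum_{i<j}\pi_i\pi_j\theta_{ij}=1$. Choose integer polynomials $k_{ij}$ with $k_{ij}(\boldsymbol\pi)=\theta_{ij}$. After adding a large multiple of $\Phi$, each of them is positive on $\Delta$. Then $\Lambda=\sum_{i<j}x_ix_jk_{ij}$ has the required properties.

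Next, for each $l<L$ we find an integer polynomial $P_l$ such that
$$P_l(\boldsymbol\pi)=a_l,\qquad P_l>0\quad\text{and}\quad\Lambda P_l<a_l+a_L/L\quad\text{on }\Delta.\tag{9}$$
Take any integer polynomial $P$ with $P(\boldsymbol\pi)=a_l$, and consider the relatively open set
$$G=\big\{(\mathbf x,y)\in\Delta\times\mathbb R:\ P(\mathbf x)+y\Phi(\mathbf x)>0,\ \ \Lambda(\mathbf x)\big(P(\mathbf x)+y\Phi(\mathbf x)\big)<a_l+a_L/L\big\}.$$
Its section over each $\mathbf x$ is a non-empty interval: over $\boldsymbol\pi$ it is $\mathbb R$, and elsewhere $\Phi(\mathbf x)>0$. Over a vertex it contains all large integers. Cover $\Delta$ by finitely many relatively open sets, on each of which one constant $y$ lies in all sections. We can arrange that each vertex belongs to only one of these sets, and that the constant for that set is an integer. A partition of unity then gives a continuous function $y:\Delta\to\mathbb R$ with graph in $G$ and integer values at the vertices.

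We approximate $y$ by Kantorovich's method of rounding Bernstein polynomials (see Ferguson, 2006). Let
$$y_n(\mathbf x)=\sum_{|\beta|=n}\left\lfloor y(\beta/n)\binom n\beta\right\rfloor\mathbf x^\beta ,$$
where $\beta$ ranges over multi-indices. No rounding occurs for pure powers, and $\binom n\beta\ge n$ for all other $\beta$. So $y_n$ differs from the $n$th Bernstein polynomial of $y$ by at most $1/n$ on $\Delta$, and $y_n\to y$ uniformly. By compactness the graph of $y_n$ lies in $G$ for large $n$. Then $P_l=P+y_n\Phi$ satisfies (9).

Finally, let $f_l=\Lambda P_l\in\mathcal P$ for $l<L$, and let $f_L=1-\sum_{l<L}f_l$. By (9), $f_L$ is positive on $\Delta$, so it also belongs to $\mathcal P$. □

**Theorem 5.1** *The following statements are equivalent.*

*(i) Every law invariant coherent risk measure on $\mathcal V_\infty$ has a Kusuoka representation.*

*(ii) Every law invariant, coherent and comonotone additive risk measure on $\mathcal V_\infty$ is spectral.*

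*(iii) Every risk measure on the one-stage space $\Omega$ that extends to a law invariant coherent risk measure on $\mathcal V_\infty$ has a Kusuoka representation.*

*(iv) The vector $\boldsymbol\pi$ is rigid.*

Proof. Suppose that one of (i)–(iii) holds. For $\mathbf q\in\Delta$, the expectation $\mathbb E_{\mathbf q}$ under branching probabilities $\mathbf q$ is a linear coherent risk measure on $\mathcal V_\infty$. If it is law invariant with respect to $\Pi$, then its restriction to the first stage has a Kusuoka representation. In that case (2) gives $q_i\le\pi_i$ for all $i$, so $\mathbf q=\boldsymbol\pi$.

For each $\mathbf q\ne\boldsymbol\pi$ there are therefore events $A$ and $B$ such that $f=f_A-f_B$ vanishes at $\boldsymbol\pi$ but not at $\mathbf q$. For $\mathbf q=\mathbf e_i$, denote such a polynomial by $f_i$. All probabilities under $\mathbf e_i$ are 0 or 1, so $f_i(\mathbf e_i)=\pm1$. By Hilbert's basis theorem, the ideal of integer polynomials vanishing at $\boldsymbol\pi$ has finitely many generators. The sum $\Psi$ of their squares vanishes in $\Delta$ only at $\boldsymbol\pi$. The polynomial
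$$\Phi=\sum_{i=1}^dx_if_i^2+\Psi\sum_{i<j}x_ix_j\tag{10}$$
then shows that $\boldsymbol\pi$ is rigid.

Since (i) implies (iii), it remains to derive (i) and (ii) from (iv). Let $\mathcal W$ be the space of right-continuous step functions on $[0,1)$ with finitely many jumps, all located in $R$. We regard them as random variables under Lebesgue measure. By Lemma 5.1, pairs from $\mathcal V_\infty$ and pairs from $\mathcal W$ have the same joint distributions, namely all finitely supported ones with probabilities in $R$. Each of our axioms involves at most two random variables. A law invariant coherent risk measure on $\mathcal V_\infty$ thus induces one on $\mathcal W$, and comonotone additivity is preserved. It suffices to represent the induced risk measure, which we denote by $\rho$.

We first prove (2) for $W\in\mathcal W$ when $\mathcal G$ is generated by a finite partition into intervals with endpoints in $R$. The argument is the familiar one of averaging equally distributed copies (compare Jouini et al., 2006; Nendel and Righi, 2026). Let $I$ be one of the intervals, with length $\ell$. For $\theta\in R\cap[0,\ell)$, let $W_\theta\in\mathcal W$ be obtained by shifting $W$ cyclically by $\theta$ within $I$, leaving it unchanged elsewhere. Choose $\theta_j\in R\cap[(j-1)\ell/M,j\ell/M)$ for $j=1,\dots,M$. Coherence and law invariance give
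$$\rho\Big(\frac1M\sum_{j=1}^MW_{\theta_j}\Big)\ge\rho(W).$$
At each point of $I$ this average is a Riemann sum for the mean of $W$ over $I$. As $W$ has bounded variation, the error is $O(1/M)$, uniformly on $I$. Hence replacing $W$ on $I$ by its mean does not decrease $\rho$. Treating the intervals in turn proves (2).

Now fix $W_0\in\mathcal W$, and choose $\mathcal G$ as above so that $W_0$ is $\mathcal G$-measurable. The dual representation on finite spaces (Artzner et al., 1999) provides a $\mathcal G$-measurable density $Q$ such that $\mathbb E(QW)\ge\rho(W)$ for all $\mathcal G$-measurable $W$, with equality for $W_0$. By (2), the inequality holds for all $W\in\mathcal W$.

Let $\psi$ be the non-increasing rearrangement of $Q$, and consider the spectral risk measure $\sigma(W)=\int_0^1\psi F_W^{-1}$. By the Hardy–Littlewood inequality, $\sigma(W)$ is the least value of $\mathbb E(Q\hat W)$ over variables $\hat W$ distributed as $W$. This value is attained within $\mathcal W$, because sorting $Q$ or $W$ only translates finitely many intervals by elements of $R$. Therefore
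$$\rho\le\sigma\ \text{ on }\mathcal W,\qquad\sigma(W_0)\le\mathbb E(QW_0)=\rho(W_0).\tag{11}$$
So $\rho$ is the minimum of the spectral risk measures obtained in this way, which proves (i).

If $\rho$ is also comonotone additive, let $g(t)=-\rho(-\mathbf 1_{[0,t)})$ for $t\in R\cap[0,1]$. Given $t_1<t_2<t_3$ in this set, apply (11) to $W_0=-\sum_{i=1}^3\mathbf 1_{[0,t_i)}$. Both $\rho$ and $\sigma$ are additive on this sum, so they agree on each of its terms. Thus $g(t_i)=\int_0^{t_i}\psi$ for $i=1,2,3$, which shows that $g$ is concave. As in the proof of Lemma 2.1(i), $\rho$ is spectral. □

Rigidity is easy to test in the most common cases.

**Corollary 5.1** *(i) Let $\pi_i=w_i/N$, where $w_1,\dots,w_d$ are positive integers with sum $N$ and greatest common divisor 1. The statements of Theorem 5.1 hold if and only if any $d-1$ of the $w_i$ have greatest common divisor 1.*

*(ii) Let $\boldsymbol\pi=(\theta,1-\theta)$. The statements hold if and only if $\theta$ is algebraic and its primitive minimal polynomial $m\in\mathbb Z[x]$ satisfies $|m(0)|=|m(1)|=1$ and has no other root in $[0,1]$.*

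Proof. (i) Suppose that $\boldsymbol\pi$ is rigid, and take $\Phi$ homogeneous of degree $n$. Modulo a prime dividing all $w_j$ with $j\ne i$, we would have $0=\Phi(w_1,\dots,w_d)\equiv w_i^n$. That prime would then divide all the weights, which is impossible.

Conversely, for each $i$ choose integers $c_{ij}$ with $w_i=\sum_{j\ne i}c_{ij}w_j$. Then use (10) with $f_i=x_i-\sum_{j\ne i}c_{ij}x_j$ and $\Psi=\sum_i(Nx_i-w_i)^2$.

(ii) If $\boldsymbol\pi$ is rigid, then $\Phi(x,1-x)$ is an integer polynomial that equals 1 at 0 and 1, and whose only root in $[0,1]$ is $\theta$. By Gauss's lemma it is divisible by $m$ in $\mathbb Z[x]$, which gives the conditions. Conversely, take $\Phi=m(x_1)^2$. □

**Example 5.1** Both representation theorems hold on the trinomial trees with probabilities $(\frac16,\frac23,\frac16)$ and $(0.2,0.3,0.5)$, and on the binomial tree with $\theta=1/\sqrt2$. They fail for $(0.2,0.4,0.4)$, and on every binomial tree with rational $\theta\ne1/2$. For $\boldsymbol\pi=(\frac13,\frac23)$ the reason is easy to see. The payoff $V(1,1,1,\dots)$ is the unique value of $V$ whose probability has an odd numerator, so evaluation along this single path is a law invariant coherent risk measure.

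**Remark 5.1** *Akin et al. (2008) study the Bernoulli measures for which $\Pi(A)<\Pi(B)$ always implies that $B$ contains an event of probability $\Pi(A)$. This analogue of atomlessness is not necessary for Kusuoka's theorems. For $(0.2,0.3,0.5)$, all subevents of the first-stage outcome of probability $0.3$ have probabilities in $3\mathbb Z[\frac1{10}]$, so none has probability $0.2$.*

**6. Conclusion and future research** For real-valued risk measures on $\mathcal L^p$, we have determined exactly how far the assumption of atomlessness can be weakened in each of Kusuoka's theorems. The general theorem extends only to uniform spaces. On infinite spaces, the spectral theorem needs only that each atom be strictly lighter than what follows it. On scenario trees with independent, identically distributed stages, the two theorems share a single arithmetic criterion.

Several questions remain. Our argument for trees uses the product structure, and we have not treated dependent or time-varying branching probabilities. For a tree that is not rigid, it would be interesting to describe all law invariant coherent risk measures, possibly through CVaR computed under the other vectors $\mathbf q$ for which $\mathbb E_{\mathbf q}$ is law invariant. One may also ask on which spaces with atoms law invariance implies the Fatou property, as it does on atomless spaces. Nendel and Righi (2026, Example 2.6) give a countable space where it does not.
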